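# On the Number of Bits Needed to Decide a Random Linear Program

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be an $n\times m$ standard Gaussian matrix, $n>m$, and consider algorithms which decide, without error, whether the system $Ax\le 0$, $x\ne0$, has a solution. We study the least expected number of bits of $A$ they must read, as $m\to\infty$. If any yes/no question about a single row is allowed, this number is $(\frac12(1-p)+o(1))m^2\log_2m$, where $p$ is the probability of feasibility. If only binary digits of the entries may be read, and $n\ge(2-o(1))m$, we determine it to first order in terms of the condition number $\mathcal C(A)$. For $n=2m$ the two leading constants are $1/4$ and $5/4$. For $n\ge(2+c)m$, with $c>0$ fixed, both are $1/2$, however small the condition number may be.

## 1 Introduction

### 1.1 Condition and precision

Let $A$ have rows $a_1,\dots,a_n\in\mathbb R^m$, with $n>m$. We call $A$ *feasible* if

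$$Ax\le0,\qquad x\neq0 \tag{1}$$

has a solution, and *strictly feasible* if $Ax<0$ has one. The condition number of [Cheung and Cucker 2001] is

$$\mathcal C(A)=\Big|\min_{\|x\|=1}\max_i\frac{\langle a_i,x\rangle}{\|a_i\|}\Big|^{-1}.$$

Its inverse is the distance, in relative perturbations of the rows, at which feasibility may change. Thus about $\log\mathcal C(A)$ digits of each entry suffice to decide (1). Here and below $\log$ is to base 2.

### 1.2 Averaging the condition number

From now on the entries of $A$ are independent $N(0,1)$ variables.

**Theorem 1 ([Cucker and Wschebor 2003])** *If $n$ is sufficiently larger than $m$ then $\mathbf E(\ln\mathcal C(A))\le\max\{\ln m,\ln\ln n\}+O(1)$.* □

**Theorem 2 ([Bürgisser, Cucker, and Lotz 2010])** *For all $n>m$, $\mathbf E(\ln\mathcal C(A))\le2\ln m+3.31$.* □

Cucker and Wschebor use their estimate to bound the average cost of the variable precision algorithm of [Cucker and Peña 2001]. For fixed $m$ one has $\mathcal C(A)\to1$ as $n\to\infty$ (cf. [Cheung, Cucker, and Hauser 2005]). One could therefore hope that sharper estimates, or better algorithms, would remove the factor $\log m$ from the number of digits used. We show that it cannot be removed, and we find its coefficient.

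By [Wendel 1962], the probability that $A$ is feasible is $p=2^{1-n}\sum_{k<m}\binom{n-1}k$. Hence $p\ge1/2$ exactly when $n\le2m$ and, by Hoeffding's inequality,

$$\min\{p,1-p\}\le e^{-(n-2m)^2/2n}. \tag{2}$$

### 1.3 Counting input bits

We write a real number $a$ as a binary string: its sign, then $\lfloor|a|\rfloor$ ones and a zero, then the binary expansion of the fractional part of $|a|$. To read $a$ *to precision $b$* is to read up to the $b$th fractional digit.

**Definition 1** *A* row algorithm *adaptively asks questions "is $a_i\in E$?", where $E\subseteq\mathbb R^m$ is any Borel set. A* digit algorithm *is a row algorithm each of whose questions asks for the next digit of some entry. An algorithm is* correct *if, for almost every $A$, it halts and decides (1) correctly. Its* cost *$T(A)$ is the number of questions asked.*

Let $Q_{\rm row}(n,m)\le Q_{\rm dig}(n,m)$ be the infima of $\mathbf E(T(A))$ over the correct algorithms of each kind. Computation is free. Error-free randomization does not change these infima, since the random choices can be fixed.

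Algorithms for approximate data go back to [Renegar 1995], where one error bound applies to the whole input. Row algorithms are communication protocols in which each party holds one constraint. Such protocols are studied in [Vempala, Wang, and Woodruff 2020], in the worst case and in terms of the bit length of integer data. The lower bounds of [Kornowski and Shamir 2024] concern matrix-vector products, also in the worst case. We know of no earlier determination of the order of $Q_{\rm row}$ or $Q_{\rm dig}$.

### 1.4 Main result in this paper

Put

$$\delta=\max\Big\{\Big|1-\frac{2m}n\Big|,\frac1{\sqrt m}\Big\},\qquad \lambda(A)=\log\max\{\mathcal C(A),\sqrt m\}+\mathbb I_{\{A\text{ feasible}\}}\log\sqrt m .$$

We write w.h.p. for "with probability tending to 1 as $m\to\infty$".

**Main Theorem** *Let $m\to\infty$ and $n=n(m)>m$.*

**(i)** $\displaystyle Q_{\rm row}(n,m)=\Big(\frac{1-p}2+o(1)\Big)m^2\log m.$

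**(ii)** *If $\liminf n/m\ge2$ then*

$$Q_{\rm dig}(n,m)=(1+o(1))\,m^2\Big(\log\frac{\sqrt m}\delta+\frac p2\log m\Big).$$

**(iii)** *Assume $\liminf n/m\ge2$. For every $\varepsilon>0$, correct digit algorithms satisfy $T(A)\ge(1-\varepsilon)m^2\lambda(A)$ w.h.p. For suitable correct digit algorithms, $T(A)/(m^2\lambda(A))\to1$ in probability.*

**Corollary 1** *Fix $c>0$, $0<\beta<1/2$ and $t\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. After division by $m^2\log m$ the limits are as follows.*

| $n$ | $Q_{\rm row}$ | $Q_{\rm dig}$ |
|---|---|---|
| any $n\ge(2+c)m$ | $1/2$ | $1/2$ |
| $\lfloor 2m+m^{1-\beta}\rfloor$ | $1/2$ | $1/2+\beta$ |
| $\lfloor 2m+t\sqrt{2m}\rfloor$ | $\Phi(t)/2$ | $1+\Phi(-t)/2$ |
| $\lfloor 2m-m^{1-\beta}\rfloor$ | $0$ | $1+\beta$ |

*Remark 1* By (iii), for digit algorithms $\log\mathcal C(A)$ is paid on about $m^2$ entries, rather than on all $nm$. By (i), conditioning has no first-order effect when the rows may be encoded freely.

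*Remark 2* Correctness is essential. By (2), away from $n=2m$ a guess is right w.h.p. As usual in average-case analysis, we average the cost of an algorithm that does not err.

The lower bound in (i) comes from a geometric inequality which does not involve $n$.

**Theorem 3** *Let $m\ge2$ and let $E_1,\dots,E_n\subseteq\mathbb R^m$ be Borel sets. If almost every matrix in $E_1\times\dots\times E_n$ is infeasible then, for an absolute constant $C$,*

$$\mathbf P(A\in E_1\times\dots\times E_n)\le\Big(\frac{C\ln m}{\sqrt m}\Big)^{m^2}.$$

Section 2 states three auxiliary propositions. Section 3 proves Theorem 3 and the Main Theorem, and Section 4 draws some consequences. The auxiliary propositions are proved in Section 5.

## 2 Main properties of a Gaussian system

Throughout, $C$ denotes absolute constants, while $c,K>0$ may depend on a fixed small parameter $\varepsilon$. All of them may change from line to line. We write $A_I$ for the submatrix with rows in $I$, $v_\pm$ for the positive and negative parts of a vector $v$, and $\mathbf 1$ for a vector of ones. Let

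$$Z=Z(A)=\min_{\|x\|=1}\max_i\langle a_i,x\rangle .$$

Then $A$ is infeasible if and only if $Z>0$, and strictly feasible if and only if $Z<0$. Also,

$$\min_i\|a_i\|\le|Z|\,\mathcal C(A)\le\max_i\|a_i\|. \tag{3}$$

We denote by $x^*$ a unit minimizer. By applying an independent random rotation before choosing it, we may assume that $x^*$ is uniform on the sphere.

The number $|Z|$ is the distance from the origin to the boundary of the convex hull of the rows. The hyperplane through $m$ given rows has a normal independent of their mean, so its distance to the origin is distributed as $|N(0,1)|/\sqrt m$. Therefore

$$\mathbf P(|Z|<t)\le2^n\sqrt m\,t. \tag{4}$$

The *cell* of an algorithm at a given time is the set of matrices consistent with the answers so far. It is a product of sets of rows. It is *decided* if its matrices are all infeasible or all strictly feasible.

*Uniform reading* reads all entries to precision $b=1,2,\dots$ until the cell is decided. This happens at the latest when $\sqrt m\,2^{-b}<|Z|$. So its cost satisfies

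$$U(A)\le\sum_{i,j}(2+|a_{ij}|)+nm\Big(1+\log^+\frac{\sqrt m}{|Z|}\Big),\qquad \mathbf E(U^2)\le Cn^6, \tag{5}$$

the second bound by (4).

**Proposition 1** *Let $m<n\le3m$ and fix $\varepsilon\in(0,1)$. W.h.p. $\|A\|\le3\sqrt m$ and the following hold.*

**(i)** *If $|F|\le(1-\varepsilon)m$ then the $|F|$ singular values of $A_F$ are at least $c\sqrt m$, and for all $y\in\mathbb R^n$,*

$$\|y\|_1\le K(\|A^{\rm T}y\|+\|y_{F^{\mathsf c}}\|_1).$$

**(ii)** *If $y\ge0$, $\|y\|_1=1$ and $\|A^{\rm T}y\|\le c$, then more than $(1-\varepsilon)m$ coordinates of $y$ are at least $c/m$.*

**(iii)** *If $|J|\ge(1+\varepsilon)m$ then $\|A_Jx\|_1\ge cm\|x\|$ for all $x$.*

A unit vector $x$ is *$\zeta$-feasible* if $\|(Ax)_+\|\le\zeta\sqrt m$. Let $\mu=(2\pi)^{-1/2}$.

**Proposition 2** *Let $n\sim2m$ and $\zeta\to0$, with $\zeta\ge\max\{\delta,m^{-1/4}\}$. Let $S$ be a fixed set of $k\ge\varepsilon m$ rows and put $\ell(x)=-\frac1k\sum_{i\in S}\langle a_i,x\rangle$. With probability at least $1-Ke^{-c\sqrt m}$ one has $\|A\|\le3\sqrt m$ and, for all $\zeta$-feasible $x$ and $x'$,*

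$$|\ell(x)-\mu|\le K\sqrt\zeta,\qquad\|x-x'\|\le K\zeta^{1/4}.$$

**Proposition 3** *Let $n\sim2m$. For every $\varepsilon>0$, w.h.p. $\delta m^{-\varepsilon}\le|Z|\le\delta m^{\varepsilon}$. Moreover, $\mathbf E(U^2)=O(m^4\log^2m)$.*

These propositions rely on standard methods. The first is a statement of the type of [Kashin 1977]. The other two use the comparison inequality of [Gordon 1988], which is applied to $Z$ in [Stojnic 2013] and [Montanari, Zhong, and Zhou 2021].

## 3 Proof of the Main Theorem

It suffices to argue along subsequences. So we assume that $n-2m$ has constant sign and that

$$\delta=m^{-\beta+o(1)}\qquad\text{for some }\beta\in[0,1/2].$$

### 3.1 Product sets of infeasible matrices

The idea is to draw a candidate solution $x$ from a Gaussian law adapted to the sets $E_i$. We use the Blaschke–Santaló inequality [Santaló 1949]: if $L\subset\mathbb R^m$ is a convex body symmetric about the origin, with polar $L^\circ$, then $\operatorname{vol}(L)\operatorname{vol}(L^\circ)$ is at most the squared volume of the unit ball, hence at most $(2\pi e/m)^m$.

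*Proof of Theorem 3.* Write $\mathbf P(a_i\in E_i)=e^{-mw_i}$ and $w=\sum_iw_i$. We may assume $w\le m\ln m$, since otherwise there is nothing to prove.

For each $x\ne0$ there is an $i$ such that $\langle a,x\rangle\ge0$ for almost all $a\in E_i$. Otherwise the product would contain a set of positive measure of matrices solved by $x$. For such an $i$, $\mathbf P(a_i\in E_i)\le1/2$. We keep only the indices with this last property. Their number $N$ is at most $m^2\log m$.

Let $r_i=4\sqrt{m(1+w_i)}$. By Gaussian concentration, $\mathbf P(\|a_i\|>r_i)\le\frac12e^{-mw_i}$. Let $M_i$ be the closed convex hull of the support of Lebesgue measure on $E_i\cap\{\|a\|\le r_i\}$. The Gaussian density is at most $1/2$, so $\operatorname{vol}(M_i)\ge e^{-mw_i}$.

We symmetrize as in [Stein 1956]. Since

$$\int_{M_i}\operatorname{vol}(M_i\cap(2u-M_i))\,du=2^{-m}\operatorname{vol}(M_i)^2,$$

there are $u_i\in M_i$ and a symmetric convex body $L_i$ with $u_i+L_i\subseteq M_i$ and $\operatorname{vol}(L_i)\ge2^{-m}e^{-mw_i}$. Let $h_i$ be the support function of $L_i$. Then

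$$\text{for every }x\ne0\text{ there is an }i\text{ with }0<h_i(x)\le\langle u_i,x\rangle. \tag{6}$$

In particular the vectors $q_i=e^{w_i}u_i$ span $\mathbb R^m$.

Choose probability weights $\pi_i$ maximizing the determinant of $H=\sum_i\pi_iq_iq_i^{\rm T}$. Differentiating $\ln\det((1-s)H+sq_iq_i^{\rm T})$ at $s=0$ gives $q_i^{\rm T}H^{-1}q_i\le m$ for every $i$ (cf. [Kiefer and Wolfowitz 1960]). As in [Nikolov 2015], the Cauchy–Binet formula and Hadamard's inequality give

$$\det H\le\frac1{m!}\max_{|J|=m}\prod_{i\in J}\|q_i\|^2\le\frac{(16m)^m}{m!}(1+\ln m)^me^{2w}\le(C\ln m)^me^{2w}.$$

The second step uses $\|u_i\|\le r_i$ and the arithmetic-geometric mean inequality.

Now let $x$ have law $N(0,H^{-1})$ and put $t=\sqrt{2m\ln(2N)}$. With probability at least $1/2$, $\langle q_i,x\rangle\le t$ for all $i$. On this event (6) shows that $x\in te^{-w_i}L_i^\circ$ for some $i$. Each of these $N$ sets has volume at most $(2t)^m(2\pi e/m)^m$, and the density of $x$ is at most $\sqrt{\det H}$. Hence

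$$\frac12\le N\sqrt{\det H}\Big(\frac{4\pi et}m\Big)^m\le e^w\Big(\frac{C\ln m}{\sqrt m}\Big)^m .$$

The product set has probability $e^{-mw}$, and the theorem follows. □

At most $2^L$ final cells are reached within $L$ questions. The usual rectangle argument (cf. [Kushilevitz and Nisan 1997]) thus shows that every correct row algorithm satisfies

$$\mathbf P(A\text{ infeasible},\ T(A)\le L)\le2^L\Big(\frac{C\ln m}{\sqrt m}\Big)^{m^2}. \tag{7}$$

The right-hand side tends to 0 for $L=(\frac12-\varepsilon)m^2\log m$.

### 3.2 The lower bound for digit algorithms

Fix a correct digit algorithm and assume $n\le3m$. Its final cell is a product of intervals, and almost surely $A$ is an interior point. Let $2\Delta_{ij}>0$ be the minimum of 1 and the distance from $a_{ij}$ to the ends of its interval. Put

$$\Delta_i(x)=\sum_j\Delta_{ij}|x_j|.$$

Part (ii) of the next lemma is a homogeneous form of a theorem of [Rohn and Kreslová 1994].

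**Lemma 1 (i)** *If the answer is "infeasible", then for every $x\neq0$ there is an $i$ with $\langle a_i,x\rangle\ge\Delta_i(x)$.*

**(ii)** *If the answer is "feasible", then there is a unit vector $x$ with $-\langle a_i,x\rangle\ge\Delta_i(x)$ for all $i$.*

*Proof.* The sets $\{Z<0\}$ and $\{Z>0\}$ are open, so the one contradicting the answer cannot meet the interior of the cell.

If (i) failed, the interior point with entries $a_{ij}-\Delta_{ij}\operatorname{sign}(x_j)$ would be strictly feasible.

For (ii), let $y$ range over the standard simplex. The minimax theorem gives

$$\max_{\|x\|_\infty\le1}\min_i\big(-\langle a_i,x\rangle-\Delta_i(x)\big)=\min_y\sum_j\big(|(A^{\rm T}y)_j|-(\Delta^{\rm T}y)_j\big)_+ .$$

It suffices to show that this value is positive. If it vanished at $y$, the interior point $A'$ with entries $a_{ij}-\Delta_{ij}(A^{\rm T}y)_j/(\Delta^{\rm T}y)_j$ would satisfy $A'^{\rm T}y=0$. Take $y'>0$ close to $y$. Since $n>m$, there is a matrix of rank $m$ close to $A'$ whose columns are orthogonal to $y'$. Such a matrix is infeasible, a contradiction. □

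Call an entry *$b$-open* if at most $b$ of its digits were read. The finite ends of its interval then lie in $2^{-b}\mathbb Z$. A Gaussian variable is within $\theta2^{-b}$ of this grid with probability at most $C\theta$. Taking $\theta$ small and using a union bound, w.h.p. the following holds for all integers $0\le b\le\log m$:

$$\text{in each row, all but }\varepsilon m\text{ of the }b\text{-open entries have }\Delta_{ij}\ge c2^{-b}. \tag{8}$$

**Proposition 4** *Let $n\sim2m$ and let $\varepsilon>0$ be small. W.h.p. the following hold.*

**(i)** *If $\beta>0$ and $A$ is infeasible, then $T(A)\ge(\frac12+\beta-C\varepsilon)m^2\log m$.*

**(ii)** *If $A$ is feasible, then $T(A)\ge(1+\beta-C\varepsilon)m^2\log m$.*

*Proof.* Call a row *$b$-coarse* if at least $4\varepsilon m$ of its entries are $b$-open. Any other row has cost at least $(1-4\varepsilon)mb$.

Since $x^*$ is uniform, w.h.p. at most $\varepsilon m$ of its coordinates are smaller than $\varepsilon/\sqrt m$ in absolute value. If $\|x-x^*\|=o(1)$, at most $2\varepsilon m$ coordinates of $x$ are smaller than $\varepsilon/(2\sqrt m)$ in absolute value. For such $x$, (8) yields

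$$\Delta_i(x)\ge c\sqrt m\,2^{-b}\qquad\text{for every }b\text{-coarse row }i. \tag{9}$$

Put $b_0=\lfloor(\frac12-\varepsilon)\log m\rfloor$ and $b_1=\lfloor(\frac12+\beta-\varepsilon)\log m\rfloor$. If $\beta>0$, Proposition 3 gives, w.h.p.,

$$|Z|=o(1),\qquad |Z|=o(\sqrt m\,2^{-b_1}). \tag{10}$$

(i) Let $F$ be the set of rows which are not $b_1$-coarse. It suffices to show that $|F|>(1-\varepsilon)m$. Suppose not. Let $v_i=-1$ on $F$ and $v_i=K$ off $F$, with $K$ as in Proposition 1 (i). With $y$ ranging over the simplex, that proposition gives

$$\min_{\|z\|\le K}\max_i(\langle a_i,z\rangle-v_i)=\max_y\big(\|y_F\|_1-K\|A^{\rm T}y\|-K\|y_{F^{\mathsf c}}\|_1\big)\le0 .$$

Take a minimizer $z$ and put $x=x^*+Zz$. On $F$ we have $\langle a_i,x\rangle\le0<\Delta_i(x)$. Off $F$, (9) and (10) give $\langle a_i,x\rangle\le(1+K)Z<\Delta_i(x)$. This contradicts Lemma 1 (i).

(ii) Take $x$ from Lemma 1 (ii) and put $s_i=-\langle a_i,x\rangle\ge\Delta_i(x)$. Both $x$ and $x^*$ solve (1), so $\|x-x^*\|=o(1)$ by Proposition 2. Since $\sum_is_i\le\sqrt n\|A\|\le Cm$, inequality (9) shows that only $o(m)$ rows are $b_0$-coarse. This proves the claim when $\beta=0$.

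Let $\beta>0$. There is a point $y$ of the simplex with $\|A^{\rm T}y\|=|Z|$, and then $\sum_iy_is_i\le|Z|$. By Proposition 1 (ii) there are more than $(1-\varepsilon)m$ rows on which the $s_i$ add up to at most $Km|Z|$. By (9) and (10), only $o(m)$ of them are $b_1$-coarse. Therefore

$$T(A)\ge(1-4\varepsilon)m\big[(n-o(m))b_0+((1-\varepsilon)m-o(m))(b_1-b_0)\big]. \qquad\square$$

### 3.3 Locating the active rows

In §§3.3–3.5 we assume $\beta>0$ and fix a small $\varepsilon<\min\{\beta,1/4\}$. Put $\eta=m^{-\varepsilon}$ and $\tau=m^{-\varepsilon/5}$. Let $S$ consist of the first $k=\lceil\varepsilon^2m\rceil$ rows, and let $\ell$ be as in Proposition 2.

Both of our algorithms begin by reading all entries to precision $\lceil\varepsilon\log m\rceil$, at an expected cost of at most $C\varepsilon m^2\log m$. Let $\hat A$, with rows $\hat a_i$, be the matrix of midpoints of the resulting intervals. The entries of $A-\hat A$ are independent, symmetric and bounded by $\eta$. Hence w.h.p. $\|A-\hat A\|\le C\eta\sqrt m$ (Theorem 4.4.5 in [Vershynin 2018]).

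The rows are then classified by leaving out one at a time, a device familiar for support vectors [Vapnik 1998]. For $i\notin S$, let $\hat x_i$ be a unit vector minimizing $\sum_{j\ne i}\langle\hat a_j,x\rangle_+^2$, chosen without reference to row $i$. Define

$$B=\{i\notin S:\langle\hat a_i,\hat x_i\rangle>\tau\},\qquad I=S\cup\{i\notin S:\langle\hat a_i,\hat x_i\rangle\ge-\tau\}.$$

The variable $\langle a_i,\hat x_i\rangle$ is standard normal, and $\langle a_i-\hat a_i,\hat x_i\rangle$ has second moment at most $\eta^2$. So

$$\mathbf E(|I|-|B|)\le\varepsilon^2m+o(m). \tag{11}$$

For the analysis only, consider the linear program

$$z^\circ=\min\{\max_j\langle a_j,x\rangle:\ell(x)=1\}. \tag{12}$$

**Proposition 5** *W.h.p. $m^{-\beta-\varepsilon/2}\le|Z|\le\eta$ and the following hold.*

**(i)** *Program (12) has a unique solution $x^\circ$. Both $\|x^\circ\|$ and $z^\circ/Z$ lie in $[2,3]$.*

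**(ii)** *$\langle a_i,x^\circ\rangle\le-\tau$ for $i\notin I$, and $\langle a_i,x^\circ\rangle=z^\circ$ for $i\in B$. Also, $|B|\le m\le|I|$.*

**(iii)** *If $Z>0$, there is $F\subseteq I$ with $|F|=\lfloor(1-\varepsilon)m\rfloor$ such that, for all $x$,*

$$\max_{i\in I}\langle a_i,x\rangle\ge c\max\{Z\|x\|,\ \|A_Fx\|_1/m\}.$$

*Proof.* The bounds on $|Z|$ come from Proposition 3. We apply Proposition 2 with $\zeta=K\eta$, for a large $K$.

(i) The objective of (12) is at least $-1$, so the minimum is attained. The vector $x^*$ is $\zeta$-feasible, so $\ell(x^*)\in[\frac13,\frac12]$ and $z^\circ\le Z/\ell(x^*)\le3\eta$.

Any $x$ with $\ell(x)=1$ has norm at least $c$. Hence, for an optimal $x^\circ$, the vector $x^\circ/\|x^\circ\|$ is $\zeta$-feasible. Evaluating $\ell$ at it gives $\|x^\circ\|\in[2,3]$. As $z^\circ\ge Z\|x^\circ\|$, we get $z^\circ/Z\in[2,3]$.

By duality there is a point $y$ of the simplex, supported on rows active at every optimum, such that

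$$A^{\rm T}y=-z^\circ\bar a,\qquad \bar a=\frac1k\sum_{i\in S}a_i .$$

The support of $y$ does not contain $S$, for that would force $z^\circ=-1$. Almost surely $\bar a$ is not in the span of any set of fewer than $m$ rows which omits a member of $S$. So the support has at least $m$ elements, and these rows determine $x^\circ$.

(ii) For $i\notin S$, let $x_i$ be the least-norm solution of (12) with row $i$ deleted, and put $u_i=x_i/\|x_i\|$. The value of this program is at most $z^\circ$. Both $u_i$ and $\hat x_i$ are independent of $a_i$. Hence w.h.p., for all $i\notin S$,

$$|\langle a_i,v\rangle|\le\|v\|\ln m\quad\text{for }v\in\{u_i,\hat x_i,u_i-\hat x_i\},\qquad|\langle a_i-\hat a_i,\hat x_i\rangle|\le\eta\ln m .$$

As in (i), $u_i$ is $\zeta$-feasible and $\|x_i\|\ge2$. Comparing $\hat x_i$ with $x^*$ gives

$$\|(A\hat x_i)_+\|\le\|(Ax^*)_+\|+2\|A-\hat A\|+\ln m,$$

so $\hat x_i$ is $\zeta$-feasible too. By Proposition 2, $\|u_i-\hat x_i\|\le K\eta^{1/4}$. Consequently

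$$|\langle a_i,u_i\rangle-\langle\hat a_i,\hat x_i\rangle|\le K\eta^{1/4}\ln m\le\tau/2 .$$

If $i\notin I$ then $\langle a_i,x_i\rangle\le-\tau<z^\circ$. So $x_i$ is optimal for (12) and equals $x^\circ$.

If $i\in B$ then $\langle a_i,x_i\rangle\ge\tau>z^\circ$, so $x_i\ne x^\circ$. Were row $i$ inactive at $x^\circ$, the points of the segment $[x^\circ,x_i]$ near $x^\circ$ would be optimal, against uniqueness.

Finally, $I$ contains the support of $y$, and almost surely no hyperplane contains $m+1$ rows. Thus $|B|\le m\le|I|$.

(iii) Let $S'=\{i\in S:\langle a_i,x^\circ\rangle<0\}$. The vector $y$ vanishes on $S'$. From $\ell(x^\circ)=1$ and $\|Ax^\circ\|\le9\sqrt m$ we get $k\le9\sqrt{m|S'|}$, so $|S'|\ge\varepsilon^4m/81$.

Apply Proposition 1 with $\varepsilon'=\varepsilon^4/200$. Since $\|A^{\rm T}y\|=o(1)$, the set $F'=\{i:y_i\ge c/m\}$ has more than $(1-\varepsilon')m$ elements. Hence $J=F'\cup S'$ has at least $(1+\varepsilon')m$.

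Let $\tilde y$ be obtained from $y$ by adding $z^\circ/k$ to each coordinate in $S$. It is nonnegative and supported on $I$, and $A^{\rm T}\tilde y=0$, $\|\tilde y\|_1\le2$. Therefore

$$\sum_i\tilde y_i|\langle a_i,x\rangle|=2\sum_i\tilde y_i\langle a_i,x\rangle_+\le4\max_{i\in I}\langle a_i,x\rangle .$$

On $J$ we have $\tilde y_i\ge cZ/m$, so the left-hand side is at least $cZ\|x\|$ by Proposition 1 (iii). It is also at least $c\|A_{F'}x\|_1/m$. Take $F\subseteq F'$. □

Let $\mathcal G$ be the event on which Proposition 5, the bound on $\|A-\hat A\|$, and Proposition 1 with parameter $\varepsilon'$ all hold. Then $\mathbf P(\mathcal G)\to1$. By (11), both $(|I|-m)\mathbb I_{\mathcal G}$ and $(m-|B|)\mathbb I_{\mathcal G}$ are nonnegative with expectation at most $\varepsilon^2m+o(m)$.

### 3.4 A digit algorithm

**Proposition 6** *If $\beta>0$ then $Q_{\rm dig}(n,m)\le(\frac12+\beta+\frac p2+o(1))m^2\log m$.*

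*Proof.* After computing $I$, do the following for $b=1,2,\dots$, and halt as soon as the cell is decided.

1. Read the rows in $I$ to precision $b$.
2. If $A'_I$ is feasible for every $A'$ in the cell, read the other rows to precision $\lceil(\frac12+\varepsilon)\log m\rceil$.
3. If $b>2\log m$, read all rows to precision $b$.

The algorithm is correct and its cost is at most $Cm^2\log m+U$. By Proposition 3 and the Cauchy–Schwarz inequality, $\mathcal G^{\mathsf c}$ contributes $o(m^2\log m)$ to the expectation.

On $\mathcal G$ the algorithm halts by $b^*=\lceil(\frac12+\beta+\varepsilon)\log m\rceil$, for which $\sqrt m\,2^{-b^*}=o(|Z|)$. Indeed, if $Z>0$ then $Z(A_I)\ge cZ$. So step 2 never reads anything, and precision $b^*$ on $I$ decides the cell. If $Z<0$ then $A'_Ix^\circ<0$ throughout the cell at precision $b^*$. After step 2 the same holds for the other rows, because $3m^{-\varepsilon}<\tau$.

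Thus, on $\mathcal G$, at most

$$|I|mb^*+\mathbb I_{\{Z<0\}}(n-m)m\lceil(\tfrac12+\varepsilon)\log m\rceil$$

digits are read after the initial phase. The expected cost is at most $(\frac12+\beta+\frac p2+C\varepsilon+o(1))m^2\log m$, and $\varepsilon$ is arbitrary. □

### 3.5 A row algorithm

**Proposition 7** *If $\beta>0$ then $Q_{\rm row}(n,m)\le(\frac{1-p}2+o(1))m^2\log m$.*

*Proof.* After the initial phase we run the two stages below and then uniform reading, halting as soon as the cell is decided. We describe the stages on $\mathcal G$. A stage is abandoned if one of its instructions cannot be carried out, or if it has used $Km^2\log m$ questions, with $K$ so large that this does not happen on $\mathcal G$. As before, $\mathcal G^{\mathsf c}$ contributes $o(m^2\log m)$.

**First stage: searching for a solution.** If necessary, shrink $B$ to $\lfloor(1-\varepsilon^2)m\rfloor$ elements. Put $r=m-|B|$, so that $\mathbf E(r)\le2\varepsilon^2m+o(m)$. Let $e_1,\dots,e_r$ be an orthonormal basis of $\ker\hat A_B$, and let $M$ be the pseudoinverse of $\hat A_B$. By Proposition 1,

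$$\|M\|\le K/\sqrt m,\qquad\|A_BM-\mathrm{Id}\|\le K\eta .$$

So there are unique vectors $v_0\in\operatorname{im}M$ and $v_j\in e_j+\operatorname{im}M$, $1\le j\le r$, with $A_Bv_0=\mathbf 1$ and $A_Bv_j=0$. By Proposition 5 (ii),

$$x^\circ=z^\circ v_0+\sum_{j=1}^r\langle x^\circ,e_j\rangle v_j, \tag{13}$$

since the difference of the two sides lies in $\ker A_B\cap\operatorname{im}M=\{0\}$.

For a known $x$ with $\|x\|\le K$, we can learn all coordinates of $Ax$ to within $m^{-10}$ with $Cm\log m$ questions. Using such products, run the refinement $x\leftarrow x+M(w-A_Bx)$. For $v_0$ take $w=\mathbf 1$ and start at $0$. For $v_j$ take $w=0$ and start at $e_j$. Each step multiplies the norm of the residual by at most $K\eta$, up to a rounding error of at most $Km^{-19/2}$. After $\lceil12/\varepsilon\rceil$ steps we have vectors $\tilde v_j$ with $\|\tilde v_j-v_j\|\le m^{-9}$. Finally we ask for each $A\tilde v_j$.

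The expected cost of this stage is at most $(C\varepsilon+o(1))m^2\log m$.

Suppose $Z<0$, and let $\tilde x$ be given by (13) with $\tilde v_j$ in place of $v_j$. For every $A'$ in the cell, $\|A'\tilde x-Ax^\circ\|_\infty\le m^{-7}$. Since $z^\circ\le-1/m$, we have $A'\tilde x<0$, and the algorithm halts.

**Second stage: certifying infeasibility.** Suppose $Z>0$. We refine the rows in $I$ with respect to a norm which is updated along the way, in the spirit of rescaling algorithms (cf. [Dunagan and Vempala 2008]). For $0\le t\le t^*=\lceil2/\varepsilon\rceil$ let

$$f_t(x)=\max\Big\{4\sqrt m\,\eta^t\|x\|,\ \max_{i\in I}\langle a_i,x\rangle\Big\},\qquad L_t=\{u:|\langle u,x\rangle|\le f_t(x)\text{ for all }x\}.$$

Then $\eta L_t\subseteq L_{t+1}\subseteq L_t$. At time $t$ the algorithm will know vectors $\tilde a_i$ and a symmetric convex body $\tilde L_t$ such that

$$\tfrac12L_t\subseteq\tilde L_t\subseteq2L_t,\qquad a_i\in\tilde a_i+\tfrac\eta4\tilde L_t\quad(i\in I). \tag{14}$$

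For $t=0$ take $\tilde a_i=\hat a_i$ and $\tilde L_0=L_0$, the ball of radius $4\sqrt m$.

Assume (14). Then $a_i-\tilde a_i\in\frac12L_{t+1}$. So replacing $a_i$ by $\tilde a_i$ changes $f_{t+1}$ by a factor between $\frac12$ and $\frac32$. Let $\tilde L_{t+1}$ be the body defined by the modified function. By the standard packing bound, $\tilde L_t$ is covered by at most

$$\frac{\operatorname{vol}(\tilde L_t+\frac12\tilde L_{t+1})}{\operatorname{vol}(\frac12\tilde L_{t+1})}\le12^m\frac{\operatorname{vol}(L_t)}{\operatorname{vol}(L_{t+1})}$$

translates of $\tilde L_{t+1}$. For each $i\in I$ we ask for the index of the first translate containing $\frac4\eta(a_i-\tilde a_i)$. This gives (14) at time $t+1$.

By Proposition 5 (iii), $f_{t^*}(x)=\max_{i\in I}\langle a_i,x\rangle\ge\|x\|/m$. At time $t^*$ every $A'$ in the cell has $a_i'-a_i\in\eta L_{t^*}$ for $i\in I$. Hence $\max_{i\in I}\langle a'_i,x\rangle\ge(1-\eta)f_{t^*}(x)>0$ for $x\ne0$, and the algorithm halts.

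The volume ratios telescope, and $\operatorname{vol}(L_0)\le C^m$. So each row in $I$ costs at most $Km-\log\operatorname{vol}(L_{t^*})$.

By Proposition 5 (iii), $L_{t^*}$ contains the ball of radius $1/m$ and the parallelepiped $\{A_F^{\rm T}u:\|u\|_\infty\le c/m\}$. By Proposition 1 (i), the latter has $|F|$-dimensional volume at least $(c/\sqrt m)^{|F|}$. Averaging it with a cube of side $m^{-3/2}$ in the orthogonal complement gives

$$\operatorname{vol}(L_{t^*})\ge2^{-m}(c/\sqrt m)^{|F|}m^{-3(m-|F|)/2}.$$

So each row in $I$ costs at most $(\frac12+\varepsilon+o(1))m\log m$.

On $\mathcal G$ the second stage is run only when $Z>0$. The total expected cost is therefore at most $(\frac{1-p}2+C\varepsilon+o(1))m^2\log m$, and $\varepsilon$ is arbitrary. □

### 3.6 Putting the pieces together

The lower bound in (i) follows from (7). Put

$$\Lambda=\log(\sqrt m/\delta)+\mathbb I_{\{Z<0\}}\log\sqrt m .$$

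Part (ii) says that $Q_{\rm dig}\sim m^2\mathbf E(\Lambda)$. We prove the upper bounds in (i) and (ii) and, under the hypothesis of (ii), that every correct digit algorithm satisfies

$$T(A)\ge(1-\varepsilon)m^2\Lambda\qquad\text{w.h.p.} \tag{15}$$

**Case $\beta>0$.** Use Propositions 4, 6 and 7.

**Case $\beta=0$, $n>2m$.** Here $p\to0$, and (15) follows from (7).

Fix a small $\beta'>0$ and let $n_0=\lceil2m+m^{1-\beta'}\rceil$, which is at most $n$ for large $m$. Apply Proposition 6 to the first $n_0$ rows, at an expected cost of at most $(\frac12+\beta'+o(1))m^2\log m$. If they are infeasible, halt. Otherwise apply uniform reading to the first $\min\{2^jn_0,n\}$ rows for $j=1,2,\dots$, until an infeasible subsystem is found or all rows have been used. By (2), (5) and the Cauchy–Schwarz inequality, these further steps have expected cost at most

$$\sum_{j\ge1}C(2^jn_0)^3\exp(-c2^jm^{1-2\beta'})=o(1).$$

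As $\beta'$ is arbitrary, $Q_{\rm row}\le Q_{\rm dig}\le(\frac12+o(1))m^2\log m$.

**Case $\beta=0$, $n<2m$.** Here $p\to1$.

For (i), append independent Gaussian rows until there are $\lfloor2m-m^{3/4}\rfloor$, and apply Proposition 7. If the enlarged system is feasible, so is $A$. Otherwise, which has probability at most $e^{-c\sqrt m}$, use uniform reading. By (5) the expected cost is $o(m^2\log m)$.

For (ii) we have $n\sim2m$. Then (15) is Proposition 4 (ii). By (5) and Proposition 3, uniform reading has expected cost at most $(1+o(1))m^2\log m$.

This proves (i) and (ii). For (iii), note that $\lambda(A)/\Lambda\to1$ in probability. When $n\sim2m$ this follows from (3) and Proposition 3. In the second case above, w.h.p. the first $n_0$ rows are infeasible, and then $\mathcal C(A)$ is at most their condition number, which is $m^{1/2+\beta'+o(1)}$ w.h.p. So (15) gives the first assertion of (iii).

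Finally, take algorithms with $\mathbf E(T)\sim m^2\mathbf E(\Lambda)$. Since $\Lambda/\log m\in[\frac12,\frac32]$, inequality (15) forces $T/(m^2\Lambda)\to1$ in probability. □

## 4 Some consequences

### 4.1 Variable precision algorithms

Consider an error-free algorithm that accesses its input only through rounded entries, in any binary format and with any rule for increasing the precision. It is a row algorithm. Let $n\ge(2+c)m$, with $c>0$ fixed. By (7), w.h.p. the algorithm reads at least

$$m^2\big(\tfrac12\log m-\log\ln m-C\big)$$

bits, so its total bit cost is at least as large. This holds even when $n$ is so large that $\mathcal C(A)$ is close to 1.

For $n$ much larger than $m$, the analysis in [Cucker and Wschebor 2003] allows an average of $O(\log n)$ digits for each of the $nm$ entries. By the Main Theorem this count can be brought down to $(\frac12+o(1))m^2\log m$ and no further, whatever improvement is made to Theorem 1.

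### 4.2 The range $m<n\le2m$

We have not determined the leading constant of $Q_{\rm dig}$ when $n/m$ tends to a limit smaller than 2. Its order of magnitude is as follows.

**Theorem 4** *Uniformly in $n>m$, $Q_{\rm dig}(n,m)=\Theta(m^2\log m)$ as $m\to\infty$.*

*Proof.* By the Main Theorem we may assume $n\le2m-m^{3/4}$. For the upper bound, append rows as in §3.6 and use Proposition 6.

For the lower bound, let $X=\{\|x\|=1,\ \|x\|_1\le\alpha\sqrt m\}$ and let $h\in\mathbb R^m$ be standard Gaussian. For $x\in X$ and $s>0$,

$$\langle h,x\rangle\le s\alpha\sqrt m+\Big(\sum_j(|h_j|-s)_+^2\Big)^{1/2}.$$

For suitable absolute constants $s$ and $\alpha$, this is at most $\sqrt m/4$ w.h.p. A Gaussian vector in $\mathbb R^n$ is w.h.p. at distance at least $\sqrt m/2$ from the negative orthant. By (16) below, w.h.p. no $x\in X$ solves (1).

W.h.p. $A$ is feasible, so the vector $x$ of Lemma 1 (ii) lies outside $X$. Hence $|x_j|\ge\alpha/(2\sqrt m)$ on a set $J$ of at least $4\varepsilon m$ indices, where $\varepsilon=\alpha^2/16$. Let $b=\lfloor\frac14\log m\rfloor$. By (8), a row with $2\varepsilon m$ or more $b$-open entries in $J$ has $-\langle a_i,x\rangle\ge cm^{1/4}$. Since $\|Ax\|_1\le Cm$, there are $o(m)$ such rows. Each remaining row costs at least $2\varepsilon mb$. □

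## 5 Proof of Propositions 1, 2 and 3

### 5.1 Proof of Proposition 1

The bound $\|A\|\le3\sqrt m$ is standard and fails with probability at most $e^{-cm}$.

Let $\big||J|-m\big|\ge\varepsilon m/2$. Either $A_J$ or its transpose is a $q'\times q$ matrix $G$ with $m\le q'\le3m$ and $q'-q\ge\varepsilon m/2$. Suppose $\|G\|\le3\sqrt m$ and its least singular value is at most $t\sqrt m$, where $t<1$. Then some point $x$ in a $t$-net of the sphere, of size at most $(3/t)^q$, has $\|Gx\|\le4t\sqrt m$. For fixed $x$ this has probability at most $(7t)^{q'}$. The sum over all $J$ and $x$ is at most $C^mt^{\varepsilon m/2}$, which tends to 0 for a small constant $t$. So w.h.p. all these submatrices have least singular value at least $c\sqrt m$.

Removing the $\lfloor\varepsilon m/2\rfloor$ coordinates of largest absolute value from a vector $v$ leaves a vector of norm at most $K\|v\|_1/\sqrt m$. Applied to $v=A_Jx$, this gives (iii).

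For (i), let $F'$ consist of $F$ and the coordinates so removed from $y_{F^{\mathsf c}}$. Then

$$\|y_{F'^{\mathsf c}}\|\le K\|y_{F^{\mathsf c}}\|_1/\sqrt m,\qquad c\sqrt m\|y_{F'}\|\le\|A^{\rm T}y\|+3\sqrt m\|y_{F'^{\mathsf c}}\|.$$

Now use $\|y\|_1\le\sqrt n\|y\|$.

For (ii), let $\|A^{\rm T}y\|\le1/(2K)$ and $F=\{i:y_i\ge1/(4Kn)\}$. If $|F|\le(1-\varepsilon)m$, then (i) would give $1\le3/4$. □

### 5.2 Proof of Proposition 2

We use the following form of Gordon's inequality ([Gordon 1988]; see also [Thrampoulidis, Oymak, and Hassibi 2015]). Let $G$ be a $q'\times q$ Gaussian matrix, $X$ a nonempty compact set of unit vectors in $\mathbb R^q$, and $W\subseteq\mathbb R^{q'}$ a nonempty closed set. If $g\in\mathbb R^{q'}$ and $h\in\mathbb R^q$ are independent standard Gaussian vectors then, for all $s$,

$$\mathbf P\Big(\min_{x\in X}\operatorname{dist}(Gx,W)\le s\Big)\le2\,\mathbf P\Big(\operatorname{dist}(g,W)-\max_{x\in X}\langle h,x\rangle\le s\Big). \tag{16}$$

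Write $\bar w$ for the mean of the coordinates of $w\in\mathbb R^n$ in $S$. Put $\kappa=6\sqrt{\zeta/\varepsilon}$ and $W=\{w\le0:|\bar w+\mu|\ge\kappa\}$. Outside an event of probability at most $Ke^{-c\sqrt m}$,

$$\|g_+\|^2\ge(1-3\zeta)m,\qquad|\overline{g_-}-\mu|\le\kappa/2,\qquad\|h\|\le(1+\zeta)\sqrt m .$$

Then, for $w\in W$,

$$\|g-w\|^2\ge\|g_+\|^2+\|w+g_-\|^2\ge(1-3\zeta)m+k\kappa^2/4\ge(1+6\zeta)m .$$

So $\operatorname{dist}(g,W)-\|h\|>\zeta\sqrt m$. By (16), with the required probability, $\operatorname{dist}(Ax,W)>\zeta\sqrt m$ for every unit $x$.

If $x$ is $\zeta$-feasible it follows that $-(Ax)_-\notin W$. Hence

$$|\ell(x)-\mu|\le\kappa+\|(Ax)_+\|/\sqrt k\le K\sqrt\zeta .$$

Now let $x,x'$ be $\zeta$-feasible. Since $\ell(x+x')\ge\mu$ and $\|A\|\le3\sqrt m$, we have $\|x+x'\|\ge c$. So the normalized sum is $K\zeta$-feasible. Applying the estimate just proved with $K\zeta$ in place of $\zeta$,

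$$2\mu-K\sqrt\zeta\le\ell(x+x')\le(\mu+K\sqrt\zeta)\|x+x'\| .$$

Therefore $\|x-x'\|^2=4-\|x+x'\|^2\le K\sqrt\zeta$. □

### 5.3 Proof of Proposition 3

Take for $S$ the set of all rows. For $|s|<1/2$ let $A_s=(\mathrm{Id}+\frac sn\mathbf 1\mathbf 1^{\rm T})A$, so that $A_sx=Ax-s\ell(x)\mathbf 1$. Put

$$d=1-\frac{2m}n,\qquad\sigma=\frac{|d|}{10}+\frac{\ln m}{\sqrt m},\qquad\kappa_\pm=\frac d{4\mu}\pm\sigma .$$

Below, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ are independent standard Gaussian vectors.

**Location of $Z$.** Since $\mathbf E(g_1-\kappa)_+^2=\frac12-2\mu\kappa+O(\kappa^2)$, w.h.p.

$$\|(g-\kappa_-\mathbf 1)_+\|^2=m+(2\mu+o(1))n\sigma>\|h\|^2 .$$

By (16) with $W=\{w\le\kappa_-\mathbf 1\}$, w.h.p. $Z>\kappa_-$.

Next define $s$ by $\mu s/(1+s)=\kappa_+$. If $A_s$ is not strictly feasible, then $A^{\rm T}u=0$ for a unit vector $u=(\mathrm{Id}+\frac sn\mathbf 1\mathbf 1^{\rm T})y$ with $y\ge0$. Every $u$ of this form satisfies

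$$\langle g_-,u\rangle\ge\theta\langle\mathbf 1,u\rangle,\qquad\text{where }\theta=\frac s{1+s}\cdot\frac{\|g_-\|_1}n .$$

Hence $\langle g,u\rangle\le\|g_+-\theta\mathbf 1\|$. W.h.p.

$$\|g_+-\theta\mathbf 1\|^2=m-(2\mu+o(1))n\sigma<\|h\|^2 .$$

Apply (16) with $G=A^{\rm T}$ and $W=\{0\}$, the roles of $g$ and $h$ being exchanged. W.h.p. there is a unit $x$ with $Ax\le s\ell(x)\mathbf 1$. As $|\ell(x)|\le3$, Proposition 2 gives $\ell(x)=\mu+o(1)$. So $Z\le\kappa_++o(\sigma)$. Altogether, w.h.p.,

$$|Z-d/(4\mu)|\le2\sigma. \tag{17}$$

**Small values of $|Z|$.** Let $0<s\le m^{-1/2}$. On the event of Proposition 2, with $\zeta=\max\{\delta,m^{-1/4}\}$, the following two implications hold, because the unit vectors involved are $\zeta$-feasible and so have $\ell\ge\mu/2$:

$$Z\le\mu s/2\ \Rightarrow\ A_s\text{ is feasible},\qquad A_{-s}\text{ is feasible}\ \Rightarrow\ Z\le-\mu s/2 .$$

In an orthonormal basis of $\mathbb R^n$ containing $\mathbf 1/\sqrt n$, the matrix $A_{\pm s}$ is $A$ with one row multiplied by $1\pm s$. By Pinsker's inequality the laws of $A_s$ and $A_{-s}$ are at total variation distance at most $Cs\sqrt m$. Therefore

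$$\mathbf P(|Z|<\mu s/2)\le Cs\sqrt m+Ke^{-c\sqrt m}. \tag{18}$$

The upper bound on $|Z|$ follows from (17). If $|d|\ge10m^{-1/2}\ln m$, then (17) also gives $|Z|\ge|d|/5$. Otherwise $\delta m^{-\varepsilon}=o(m^{-1/2})$, and the lower bound follows from (18).

Finally, integrate the tail of $\log^+(1/|Z|)$, using (18) for values up to $2n$ and (4) beyond. Its second moment is $O(\log^2m)$. By (5), $\mathbf E(U^2)=O(m^4\log^2m)$. □

## References

P. Bürgisser, F. Cucker, M. Lotz: Coverage processes on spheres and condition numbers for linear programming. Ann. Probab. **38**, 570–604 (2010)

D. Cheung, F. Cucker: A new condition number for linear programming. Math. Program. **91**, 163–174 (2001)

D. Cheung, F. Cucker, R. Hauser: Tail decay and moment estimates of a condition number for random linear conic systems. SIAM J. Optim. **15**, 1237–1261 (2005)

F. Cucker, J. Peña: A primal-dual algorithm for solving polyhedral conic systems with a finite-precision machine. SIAM J. Optim. **12**, 522–554 (2001)

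F. Cucker, M. Wschebor: On the expected condition number of linear programming problems. Numer. Math. **94**, 419–478 (2003)

J. Dunagan, S. Vempala: A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. **114**, 101–114 (2008)

Y. Gordon: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. **1317**, 84–106 (1988)

B. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)

J. Kiefer, J. Wolfowitz: The equivalence of two extremum problems. Canad. J. Math. **12**, 363–366 (1960)

G. Kornowski, O. Shamir: The oracle complexity of simplex-based matrix games. arXiv:2412.06990 (2024)

E. Kushilevitz, N. Nisan: Communication Complexity. Cambridge University Press, 1997

A. Montanari, Y. Zhong, K. Zhou: Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824 (2021)

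A. Nikolov: Randomized rounding for the largest simplex problem. Proc. STOC (2015)

J. Renegar: Incorporating condition measures into the complexity theory of linear programming. SIAM J. Optim. **5**, 506–524 (1995)

J. Rohn, J. Kreslová: Linear interval inequalities. Linear Multilinear Algebra **38**, 79–82 (1994)

L. Santaló: Un invariante afín para los cuerpos convexos del espacio de $n$ dimensiones. Portugal. Math. **8**, 155–161 (1949)

S. Stein: The symmetry function in a convex body. Pacific J. Math. **6**, 145–148 (1956)

M. Stojnic: Another look at the Gardner problem. arXiv:1306.3979 (2013)

C. Thrampoulidis, S. Oymak, B. Hassibi: Regularized linear regression: a precise analysis of the estimation error. Proc. COLT (2015)

V. Vapnik: Statistical Learning Theory. John Wiley & Sons, 1998

S. Vempala, R. Wang, D. Woodruff: The communication complexity of optimization. Proc. SODA (2020)

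R. Vershynin: High-Dimensional Probability. Cambridge University Press, 2018

J. Wendel: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
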